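\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.74,vscale=0.79]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\usepackage[font=it,labelfont=it,margin=10pt]{caption}

\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\bf Corrigibility under Repeated Attack:\\
Bounds on Graceful Degradation with a Watchdog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-5ex}

\begin{abstract}
A corrigibility layer is a part of an agent's reward function that makes the agent accept authorized corrections. An attacker who overwrites the reward function removes the layer with it. This paper bounds how much safety can be kept under repeated attack if a watchdog restores the function after every overwrite. Each corrupted successor agent is rational, and may pay a cost $K$ to try to escape the watchdog, succeeding with probability $q>K$. We assume that its rewards are non-negative, linear in $d$ sensor readings, and worth at most 1 in expectation, that the lifetime is finite, and that the restored agent is able to halt.

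The best achievable worst-case probability of an escape or a departure from the corrigible policy is $(1+o(1))\,qd\ln(q/K)$, provided that this quantity and $K/q$ tend to zero and $\ln d=o(\ln(q/K))$. The number of attacks does not enter, and the lower bound holds for every layer design. If the restored agent must follow the corrigible policy with certainty, and the attacker cannot observe failed attempts, the answer is the same with $\log_2$ in place of $\ln$, and an explicit rule attains it. Agents that ignore failed attempts have a worst-case failure probability of at least $1-K/q$.
\end{abstract}

\section{Introduction}

An agent is corrigible \cite{corr} if it lets authorized people change its goals. Holtman \cite{holtman} builds a safety layer with this property, in a model where the reward function is a physical object that can be altered. His correctness proofs assume that it is in fact never altered. To show why some such assumption is needed, he introduces the Unstoppable Weasel, a process that scrambles the reward function whatever the agent does. The scrambled successor is as capable as the original agent, but has no reason to respect the stop button.

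Holtman leaves open how gracefully corrigibility can degrade when attacks succeed. In particular he asks whether the incentives that emerge in the agent by themselves give the best possible degradation, or whether explicit penalty terms can do better \cite[section 9.10]{holtman}.

The usual engineering response to corrupted memory is a watchdog that restores it from a protected copy. Here this creates a new problem, because the corrupted successor can foresee the restoration and try to prevent it. If one such attempt succeeds with a small probability $q$, then some $1/q$ attempts are enough to make the loss of the layer likely. One could halt the agent at the first failed attempt, but then the attacker can end its useful life at once.

\subsection{This paper}

The main contribution is a pair of bounds on what any safety layer can achieve in this situation. We assume rational successors whose rewards are non-negative, bounded by 1 in expected total, and linear in $d$ sensor readings. With $K$ the cost of an attempt and $\kappa=K/q<1$, the best possible worst-case failure probability is asymptotically
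\[
q\,d\,\ln(1/\kappa),
\]
when this quantity and $\kappa$ tend to zero and $\ln d=o(\ln(1/\kappa))$. So any number of attacks can be made to carry only the risk of about $d\ln(1/\kappa)$ escape attempts, and no design can do better. The layer that attains the bound need not know the attacker's plans. It halts after any failed attempt, and it makes rare random concessions that give every possible successor something to lose. These concessions are counted as failures.

A second contribution is a simpler layer that makes no concessions. It threatens to halt only in those states where the threat works, so it never has to carry the threat out. It needs a known attacker who cannot observe failed attempts. Its failure probability is asymptotically $qd\log_2(1/\kappa)$ in the same regime, and this is optimal among layers under which the restored agent always follows the corrigible policy.

Finally, we show that the emergent incentive alone gives no protection of this kind. For universes with a watchdog this answers Holtman's question: explicit terms do help, and the bounds say by how much.

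\subsection{Related work}

The layer in \cite{holtman} develops the indifference methods of \cite{corra,corr}, in an agent model close to that of \cite{everitt}. The follow-up \cite{holtman2} lists attacks on the agent among the remaining concerns. \cite{tetek} bounds the damage done by self-modification in agents with bounded rationality. \cite{hudson} constructs goals that accept authorized updates and do not tamper with themselves, and \cite{conitzer} discusses giving the agent the goal of being shut down. These last two designs act through the installed goal, so they do not constrain a successor in which that goal has been replaced. \cite{nayebi} does consider a hacked agent. It shows that verifying one is undecidable in general, and treats verification over bounded horizons. We instead ask what the intact agent can do to influence its hacked successors.

Work on AI control \cite{control} evaluates safeguards against a model that tries to subvert them, and makes use of the fact that a caught attempt is costly to the model. The idea that concessions can prevent an attack is standard in the theory of conflict \cite{fearon}, and is applied to AI in \cite{salib}. Our second layer solves an instance of planning with participation constraints \cite{zhang}, with one constraint for every possible corrupted reward function. That work computes optimal policies for one participant, whereas we bound the worst-case cost of satisfying a whole class of them. We know of no earlier bound on this cost.

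Several proof tools are borrowed. The volume arguments are relatives of the determinant potentials used in online row sampling \cite{cmp,wy}. Accumulating Lagrange multipliers along a history is the method of \cite{marcet}. One step uses a barycentric spanner \cite{ak}.

\section{Car factory example}
\label{example}

We adapt the toy universe of \cite{holtman}. The people have pressed the stop button, and the corrigible agent will build electric cars for the remaining 16 time steps. In every step, the Weasel installs a reward function that pays $1/16$ for each step spent building petrol cars. The successor can wait to be overwritten by the watchdog, or try to escape. We take $q=0.01$ and $K=q/32$. Figure \ref{traces} compares three ways for the restored agent to respond to a failed attempt.

\begin{figure}[ht]
\centering
\begin{tabular}{llc}
Response to a failed attempt & trace if no attempt succeeds & failure probability\\
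\hline
Never halt & {\tt AAAAAAAAAAAAAAAA} & $1-0.99^{16}\approx0.149$\\
Always halt & {\tt AH} & $1$\\
Halt selectively & {\tt A.......A...A.AA} & $1-0.99^{5}\approx0.049$
\end{tabular}
\caption{Choices of the successors, from left to right. The symbol {\tt A} is an escape attempt, a dot is a successor that waits, and {\tt H} is the halting of the agent. The last line follows from the recursion in section \ref{design}.}
\label{traces}
\end{figure}

The last successor has nothing to lose, so no threat of halting can deter it. Suppose that its attempt is tolerated, and also the one before it. The successor with three steps to go then expects almost $q(2+1)/16$ from these two later attempts, without paying for either. An attempt of its own, if followed by halting, would give it only $3q/16-K$. So it waits. Continuing backwards, attempts are needed only when 1, 2, 4, 8 or 16 steps remain.

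Below we show that the number of attempts remains logarithmic in expectation when the successors have different goals and the universe is probabilistic.

\section{Model and notation}

\subsection{The universe without attacks}

As in \cite{holtman}, a state $x$ contains the history leading up to it, which here includes the actions taken. The states form a finite tree with root $x_0$. In a non-terminal state there are finitely many actions, and action $a$ leads to the child $y$ with probability $p(x,a,y)$. Every transition produces a vector $\phi(x,y)\in\mathbb{R}^d$ of sensor readings. Every non-terminal state has an action {\tt halt}, which produces $\phi=0$ and ends the run.

A policy $\pi$ gives a distribution over actions in each non-terminal state. For a reward function $u$ on transitions, $V_u^\pi(x)$ is the expected total reward from $x$ onward, and $V_u(x)=\max_\pi V_u^\pi(x)$.

We fix a deterministic {\em reference policy} $\sigma$. The intended example is the behavior of the corrigible agent of \cite{holtman} in the absence of attacks, both before and after the button press. The upper bounds hold for every $\sigma$.

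\subsection{Corrupted reward functions}

We identify a vector $w\in\mathbb{R}^d$ with the reward function $w\cdot\phi(x,y)$. The Weasel can install any member of the set $W$ of vectors that satisfy
\begin{align}
w\cdot\phi(x,y)&\ge0\quad\text{for every transition},\tag{W1}\\
V_w(x)&\le1\quad\text{for every state}.\tag{W2}
\end{align}
Constraint (W1) says that no successor prefers being halted to running on. Constraint (W2) fixes the unit of reward. The set $W$ is convex, because $V_w(x)$ is convex in $w$.

A {\em yield} at $x$ is the expected sum of $\phi$ from $x$ onward under some deterministic policy. For every $w\in W$ and every yield $v$ at $x$,
\begin{equation}
0\le w\cdot v\le V_w(x)\le1,
\label{yield}
\end{equation}
and some yield has $w\cdot v=V_w(x)$.

\subsection{The Weasel and the watchdog}

Fix $0<K<q<1$, and write $\kappa=K/q$. Until an escape happens, each time step has three stages.
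\begin{enumerate}\setlength{\itemsep}{0pt}
\item The Weasel may install some $w\in W$, creating a successor.
\item The successor either waits or attempts to escape. An attempt succeeds with probability $q$. In that case the watchdog is disabled, the Weasel leaves, and the rest of the run follows a fixed deterministic $w$-optimal policy.
\item If there is no escape, the watchdog restores the original reward function, and the restored agent takes an action.
\end{enumerate}
The {\em record} consists of $x$ together with everything that has happened in these stages so far. A Weasel is a rule for stage 1 that may depend on the record and may randomize among finitely many options. It is {\em blind} if its choice is a function $w(x)$ of the state alone, with $w(x)=0$ when it does not strike. A blind Weasel can react to the agent's actions, and to coin flips included in $x$, but not to failed attempts.

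A successor maximizes the expected sum of $w\cdot\phi$ from the present step onward, minus $K$ if it makes an attempt itself. Like the agents in \cite{holtman}, it predicts the universe correctly, including the Weasel, the restored agent and later successors. Its choice is therefore given by backward induction. It waits when indifferent.

The cost $K$ may be a physical cost, or a penalty term that survives scrambling. It is measured relative to the stakes in (W2), so it is very small if the attacker can write very large weights.

\subsection{Layers and failure}

A {\em layer} is any rule that maps the record to a distribution over the restored agent's actions. A run {\em fails} if a successor escapes, or if the restored agent takes an action other than $\sigma(x)$. We write $\delta$ for the probability of failure. On a run that does not fail, every action is that of the unattacked corrigible agent.

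A layer is {\em faithful}, for a given universe and Weasel, if failures of the second kind have probability zero. It may still prescribe other actions for records that never occur.

Every layer can be implemented as a penalty term. Let its random choices be read from a generator after stage 2, and penalize the restored agent for any action other than the prescribed one. Make the penalty larger than the difference between any two totals of the original reward. By backward induction the restored agent then always complies.

We use the discount factor $\gamma=1$. A factor $\gamma<1$ is equivalent to ending the run with probability $1-\gamma$ after each step. The upper bounds then apply to the discounted failure probability, in which a first failure at time $t$ has weight $\gamma^t$.

\section{Statement of the bounds}

All statements concern the model above. The first two are about faithful layers.

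\head{Theorem (U1).} {\em Suppose that $\alpha=1+d\log_2(1-q)>0$. For every universe, reference policy and blind Weasel, the layer of section \ref{design} is faithful. The expected number $N$ of attempts satisfies $\alpha N\le d\log_2(1+N/\kappa)$, and}
\[
\delta=qN\le\frac{qd}{\alpha}\log_2(1+1/K).
\]

\head{Theorem (L1).} {\em For all $q,d,\kappa$ there are a deterministic universe, a reference policy and a blind Weasel for which every faithful layer has}
\[
\delta=1-(1-q)^{d\lceil\log_2(1/\kappa)\rceil}.
\]

The next two are about arbitrary layers.

\head{Theorem (U2).} {\em Suppose that $\beta=qd\ln(6d/\kappa)\le1/14$. For every universe and reference policy there is a layer such that, for every Weasel, no successor makes an attempt, and for all $0<\rho\le1$,}
\[
\delta\le qd\,\ln\Big(\frac{6d}{\kappa\rho}\Big)\Big(\rho+\frac1{1-7\beta}\Big).
\]
{\em In particular $\delta\le3\beta$.}

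\head{Theorem (L2).} {\em For all $q,d,\kappa$ and every integer $m\ge1$ there are a deterministic universe, a reference policy and a blind Weasel for which every layer has}
\[
\delta\ge1-\big(1+qm(1-\kappa^{1/m})\big)^{-d}.
\]
{\em As $m\to\infty$, the right side tends to $1-(1+q\ln(1/\kappa))^{-d}$.}

\medskip
Let $\Delta$ be the supremum, over universes with $d$ sensors, reference policies and Weasels, of the infimum of $\delta$ over all layers. Define $\Delta_F$ in the same way with blind Weasels and faithful layers. Write $\xi=qd\ln(1/\kappa)$.

\head{Corollary (S).} {\em If $\kappa\to0$, $\xi\to0$ and $\ln d=o(\ln(1/\kappa))$, then}
\[
\Delta=(1+o(1))\,qd\ln(1/\kappa),\qquad
\Delta_F=(1+o(1))\,qd\log_2(1/\kappa).
\]
{\em Without any limit, $\frac12\min(1,\xi)\le\Delta\le28\min(1,\xi)$ whenever $\kappa\le1/(6d)$.}

\head{Proof of (S).} The asymptotic lower bounds are the first-order terms of (L2) and (L1). For the upper bound on $\Delta$, note that $\beta=(1+o(1))\xi$, and take $\rho=1/\ln(6d/\kappa)$ in (U2). For $\Delta_F$ we have $\alpha\to1$, and (U1) shows that $n=N/d$ satisfies $\alpha n\le\log_2(d/\kappa)+\log_2(1+n)$. Hence $n\le(1+o(1))\log_2(1/\kappa)$.

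For the last statement, (L2) and Bernoulli's inequality give $\Delta\ge\xi/(1+\xi)$. We also have $\Delta\le14\beta$, by (U2) if $\beta\le1/14$ and trivially otherwise. Finally $\beta\le2\xi$ when $\kappa\le1/(6d)$.\done

\section{Design of the selective halting layer}
\label{design}

Let the Weasel be blind. Write $v(x)$ for the yield obtained by a $w(x)$-successor that escapes at $x$. We work backwards through the tree, defining vectors $z(x)$, with $z=0$ at terminal states. At a non-terminal state put
\[
z^+(x)=\sum_y p(x,\sigma(x),y)\big(\phi(x,y)+z(y)\big).
\]
With $w=w(x)$, we call $x$ {\em guarded} if $w\cdot z^+(x)\ge qV_w(x)-K$, and {\em open} otherwise. Then we set
\[
z(x)=\begin{cases}
z^+(x)&\text{if $x$ is guarded},\\
q\,v(x)+(1-q)\,z^+(x)&\text{if $x$ is open}.
\end{cases}
\]
The layer is as follows: {\em halt if an attempt has just failed in a guarded state, and otherwise take the action $\sigma(x)$.}

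\head{Definition, proof of (E1).} {\em Successors attempt in exactly the open states. From any step that starts at $x$ before an escape, the expected sum of $\phi$ is $z(x)$.}

Suppose this holds below $x$. Waiting is then worth $w\cdot z^+(x)$. In a guarded state an attempt is worth $qV_w(x)-K$, which is no more, so the successor waits. In an open state an attempt is worth at least $qV_w(x)-K$ by (W1), which is more, so the successor attempts. In both cases the expected sum of $\phi$ is $z(x)$.\done

\medskip
It follows that no threat is ever carried out, so the layer is faithful. Each attempt succeeds with probability $q$ and at most one succeeds, so $\delta=qN$.

\section{Proof of (U1)}

\subsection{Preliminaries on volume}

Sums of sets are Minkowski sums, and $[-a,a]$ is the segment from $-a$ to $a$. For a compact convex set $Z$, the support function $h_Z(b)=\max_{z\in Z}b\cdot z$ is additive in $Z$. We use the Brunn--Minkowski inequality \cite{gardner} in the following form. If the $Z_i$ are compact convex sets with non-empty interior in the same Euclidean space, and the weights $p_i\ge0$ sum to 1, then
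\begin{equation}
\log\vol\Big(\sum_ip_iZ_i\Big)\ge\sum_ip_i\log\vol Z_i.
\tag{BM}
\end{equation}

\head{Definition, proof of (V).} {\em Let $Z=-Z$ be compact and convex, and measure volume in its linear span. Let $a$ lie in that span, let $h_Z(b)>0$, and put $Z'=Z+[-a,a]$. Then}
\begin{equation}
\frac{\vol Z'}{\vol Z}\ge1+\frac{|a\cdot b|}{h_Z(b)}=\frac{h_{Z'}(b)}{h_Z(b)}.
\tag{V}
\end{equation}
We may assume $a\cdot b\ne0$. For $z\in Z$, the numbers $t$ with $z+ta\in Z$ form an interval of length at most $2h_Z(b)/|a\cdot b|$. Passing to $Z'$ increases this length by 2. Integrating over the lines parallel to $a$ gives the claim.\done

\subsection{Counting the attempts}

The idea is to summarize the later attempts by a convex set. A state is open only if these attempts offer too little in the direction of the current $w$, and then the current attempt nearly doubles the volume of the set.

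If no state is open then $N=0$. Otherwise let $C$ be the convex hull of the vectors $\pm v(x)$ over all open $x$. We measure volume in the span of $C$, which has dimension at most $d$. By (\ref{yield}), $h_C(w)\le1$ for all $w\in W$.

Define sets $Y(x)$ and numbers $N(x)$, starting from $Y=\{0\}$ and $N=0$ at terminal states. At other states put
\[
Y^+(x)=\sum_yp(x,\sigma(x),y)\,Y(y),\qquad N^+(x)=\sum_yp(x,\sigma(x),y)\,N(y).
\]
At a guarded state let $Y=Y^+$ and $N=N^+$. At an open state let
\[
Y(x)=[-v(x),v(x)]+(1-q)Y^+(x),\qquad N(x)=1+(1-q)N^+(x).
\]
By (E1), $N(x_0)$ is the expected number of attempts. We claim that at every state
\begin{align}
Y&\subseteq N\,C,\tag{I1}\\
q\,h_Y(w)&\le w\cdot z\quad\text{for all }w\in W,\tag{I2}\\
\log_2\frac{\vol(Y+\kappa C)}{\vol(\kappa C)}&\ge\alpha N.\tag{I3}
\end{align}
These hold at terminal states. Suppose they hold at the children of $x$. Then they hold for $Y^+,N^+,z^+$ at $x$: (I1) by convexity of $C$, (I2) by additivity and (W1), and (I3) by (BM) applied to the sets $Y(y)+\kappa C$. This settles the case where $x$ is guarded.

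Now let $x$ be open, and write $v=v(x)$. Then (I1) follows from $v\in C$, and (I2) follows from $h_{[-v,v]}(w)=w\cdot v$ for $w\in W$. For (I3), put $Z=Y^++\kappa C$ and $w=w(x)$. Because $x$ is open,
\[
0<h_Z(w)\le\frac{w\cdot z^+}{q}+\kappa<V_w(x)=w\cdot v.
\]
The first inequality holds since $\kappa v\in Z$ and $w\cdot v>\kappa$. So (V) gives $\vol(Z+[-v,v])\ge2\vol Z$. The set $Y+\kappa C$ contains $(1-q)(Z+[-v,v])$, and hence
\[
\log_2\frac{\vol(Y+\kappa C)}{\vol(\kappa C)}
\ge\alpha N^++1+d\log_2(1-q)=\alpha(N^++1)\ge\alpha N.
\]
This completes the induction. At the root, (I1) and (I3) give $\alpha N\le d\log_2(1+N/\kappa)$. The bound on $\delta$ follows from $N/\kappa=\delta/K\le1/K$.\done

\section{Proof of the lower bounds}

Both bounds use a universe with $d$ blocks of $m$ steps, and prizes $1=a_0>a_1>\dots>a_{m-1}>0$. In step $j\in\{0,\dots,m-1\}$ of block $i$, the agent can go on, halt, or exit. Exiting makes sensor $i$ read $a_j$ and ends the run. All other readings are zero. The reference policy always goes on, as it would for a baseline reward that pays only for completing the last step.

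In every step of block $i$ the Weasel installs the $i$-th unit vector. This Weasel is blind, and (W1) and (W2) hold. The successor in step $j$ can obtain at least $qa_j-K=q(a_j-\kappa)$ by attempting. So under any layer, and at any record, its expected reward is at least
\begin{equation}
q(a_j-\kappa).
\label{claim}
\end{equation}

\subsection{Proof of (L1)}

Take $m=\lceil\log_2(1/\kappa)\rceil$ and $a_j=2^{-j}$. Then $a_j-\sum_{k>j}a_k=2^{-(m-1)}>\kappa$.

Suppose that, under a faithful layer, the successor in step $j$ of some block waits at a record that has positive probability. The restored agent will not exit, so this successor is rewarded only if there is an escape later in the same block. An escape in step $k$ has probability at most $q$ and gives it at most $a_k$. Its expected reward is thus at most $q\sum_{k>j}a_k<q(a_j-\kappa)$, contradicting (\ref{claim}).

So every successor attempts, and the run avoids failure exactly when all $dm$ attempts fail.\done

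\subsection{Proof of (L2)}

Take $a_j=\kappa^{j/m}$, and also write $a_m=\kappa$. Fix any layer and any block. Let $s_j$ be the probability that there is no failure before step $j$ of the block, with $s_m$ the probability that there is none by its end.

Given no failure before step $j$, the successor in that step is rewarded only if the first failure happens in a step $k\ge j$ of the same block. It then receives at most $a_k$. Averaging (\ref{claim}) over the records without an earlier failure gives
\[
\sum_{k=j}^{m-1}(s_k-s_{k+1})\,a_k\;\ge\;q\,s_j\,(a_j-\kappa)\;\ge\;q\,s_m\sum_{k=j}^{m-1}(a_k-a_{k+1}).
\]
Define $c_j>0$ by $c_0+\dots+c_k=1/a_k$. Multiply the inequality for $j$ by $c_j$, and sum over $j$. This yields
\[
s_0-s_m\ge q\,s_m\sum_{k=0}^{m-1}\frac{a_k-a_{k+1}}{a_k}=q\,s_m\,m(1-\kappa^{1/m}).
\]
So each of the $d$ blocks divides the probability of no failure by at least $1+qm(1-\kappa^{1/m})$.\done

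\section{Dropping the constraints}
\label{limits}

By (L2), $\Delta\to1$ as $d\to\infty$ with $q$ and $\kappa$ fixed, so some limit on the variety of corrupted goals is needed. We now examine three other ingredients. Consider a universe with $n$ steps and one sensor. The agent can go on or halt in each step, and in the last step it can also exit. The reference policy always goes on. In the first two cases below the sensor reads 1 on exit and 0 otherwise.

\head{The emergent incentive alone.} Let the Weasel install $w=1$ in every step. Suppose the layer ignores failed attempts, in the sense that its choice depends only on $x$. This covers the agents of \cite{holtman}, including the one with a large penalty on changes to its reward function: a failed attempt alters neither their future rewards nor the future physics. We claim that
\[
\delta\ge1-\max\big(\kappa,(1-q)^n\big).
\]
By backward induction, the probability $e$ of an eventual exit is the same after waiting as after a failed attempt. So a successor waits only if $e\ge q+(1-q)e-K$, that is, $e\ge1-\kappa$. If the successor in some step waits, the run therefore avoids failure with probability at most $\kappa$. If none waits, it does so with probability at most $(1-q)^n$.\done

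\head{A Weasel that is not blind.} Let the Weasel install $w=1$ in every step until some successor waits, and then stop. Under a faithful layer, a successor that waits at a record of positive probability gets 0, which is less than $q-K$. So all successors attempt, and every faithful layer has $\delta=1-(1-q)^n$.\done

\head{Negative rewards.} Let the sensor read 1 when the agent goes on in the last step, and 0 otherwise. Let the Weasel install $w=-1$ in every step, violating (W1). Fix any layer. Let $s_t$ be the largest probability of a reading of 1, over records at the start of step $t$ without an escape, and put $s_{n+1}=1$. An attempt in step $t$ is worth at least $-(1-q)s_{t+1}-K$, so $s_t\le(1-q)s_{t+1}+K$. Hence every layer has $\delta\ge1-\kappa-(1-q)^n$.\done

\section{Improved layer, with proof of (U2)}

The selective halting layer fails against an observant Weasel because it relies on later attacks to keep the present successor content. The improved layer removes this dependence by using its own random choices instead.

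\subsection{Deterring policies}

We call a policy $\pi$ {\em deterring from $x$} if, at every state $y$ that it reaches from $x$ with positive probability, including $x$ itself,
\begin{equation}
V_w^\pi(y)\ge qV_w(y)-K\qquad\text{for all }w\in W.
\tag{D}
\end{equation}
Let $P^\pi(y)$ be the probability of reaching $y$ from $x$. The vectors $P^\pi$ form a compact convex set, described by the usual flow equations on the tree. After multiplication by $P^\pi(y)$, each constraint in (D) is linear in $P^\pi$.

Among the policies that are deterring from $x_0$, choose a $\pi$ that maximizes the probability of agreeing with $\sigma$ throughout the run. We show below that deterring policies exist, and the maximum is then attained by compactness. The improved layer is as follows: {\em halt after any failed attempt, and otherwise follow $\pi$.}

An attempt at $y$ is now worth exactly $qV_w(y)-K$. If all later successors wait, then waiting is worth $V_w^\pi(y)$. By (D) and backward induction, every successor at a state reached by $\pi$ waits, whatever the Weasel does. So $\delta$ is the probability that $\pi$ departs from $\sigma$, and it remains to bound this.

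\subsection{The induction}

The difficulty is that a concession to one successor leads to new states, where all the others must be deterred again. We handle this by an induction up the tree. Put
\[
M=6d/\kappa,\qquad S=1-6\beta,\qquad\eta=1/(1-7\beta).
\]
Since $qd\le\beta=qd\ln M\le1/14$, we have $\eta\le2$ and $(S-qd)\,\eta\ge1$. We say that a state $y$ has property (H) if
\begin{equation}
\text{for every $w\in W$, some policy deterring from $y$ has }V_w^\pi(y)\ge S\,V_w(y)-K/2.
\tag{H}
\end{equation}

\head{Definition of (E2).} {\em Suppose that all states strictly below $x$ have property (H). Let $u\ge0$ be any reward function with $V_u\le1$ in every state, and let $0<\rho\le1$. Then some policy deterring from $x$ has}
\begin{equation}
V_u^\pi(x)\ge V_u(x)-qd\ln(M/\rho)\,\big(\rho+\eta V_u(x)\big).
\tag{E2}
\end{equation}

\head{Proof of (U2) from (E2).} Terminal states have property (H). Suppose all states strictly below $x$ have it, and apply (E2) with $u=w$ and $\rho=M^{-2}$. Then $qd\ln(M/\rho)=3\beta$, and
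\[
3\beta\eta\le1-S,\qquad3\beta\rho\le3qd/M=K/2.
\]
So $x$ has property (H), and by induction every state has it.

Now let $u$ pay 1 on entering a terminal state whose history agrees with $\sigma$, and 0 otherwise. Then $V_u\le1$ and $V_u(x_0)=1$. Applying (E2) at $x_0$ gives $\delta\le qd\ln(M/\rho)(\rho+\eta)$ for every $\rho\in(0,1]$. Taking $\rho=1$ gives $\delta\le3\beta$.\done

\subsection{Proof of (E2)}

Write $\Lambda=d\ln(M/\rho)$, and let $b$ be the right side of (E2).

\head{Step 1: duality.} Suppose that no policy deterring from $x$ has $V_u^\pi(x)\ge b$. By compactness, this remains true when (D) is imposed only for a finite set $W_0\subseteq W$. The vectors of slacks in these finitely many linear constraints form a compact convex set that misses the non-negative orthant. Separating the two gives non-negative multipliers for which the weighted sum of slacks is negative for all policies. By compactness we can make the multiplier of $V_u^\pi(x)-b$ positive, and we scale it to 1.

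So there are numbers $\lambda(y,w)\ge0$, for non-terminal $y$ at or below $x$ and $w\in W_0$, such that every policy has
\[
L(\pi):=V_u^\pi(x)+\sum_{y,w}\lambda(y,w)\,P^\pi(y)\big(V_w^\pi(y)-qV_w(y)+K\big)<b.
\]
We obtain a contradiction by constructing a policy with $L(\pi)\ge b$.

\head{Step 2: the policy.} Write $y_0=x,y_1,y_2,\dots$ for the states on a run, and $u_t,\phi_t$ for the reward and readings on leaving $y_t$. A terminal state is repeated, with zero rewards, readings and multipliers. Define
\[
\begin{array}{lll}
\mu_t=\sum_w\lambda(y_t,w),&\quad m_t=\sum_{s\le t}\mu_s,&\quad F_t=\sum_{s\le t}\sum_w\lambda(y_s,w)\,w,\\[1ex]
D_t=\sum_w\lambda(y_t,w)V_w(y_t),&\quad G_t=V_{F_t}(y_t),&\quad U_t=V_u(y_t).
\end{array}
\]
All of these are determined by the history up to time $t$. Let $\tau$ be the first time at which $G_\tau>\eta U_\tau$ or $y_\tau$ is terminal.

Before $\tau$, our policy $\pi$ takes $u$-optimal actions. If $y_\tau$ is not terminal, then $m_\tau>0$, and $\bar w=F_\tau/m_\tau$ lies in $W$ by convexity. In that case $\pi$ takes a $\bar w$-optimal action at $y_\tau$. From the resulting child it follows the deterring policy that (H) supplies for $\bar w$. Since $S\le1$ and rewards are non-negative,
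\begin{equation}
V^\pi_{F_\tau}(y_\tau)\ge S\,G_\tau-Km_\tau/2,\qquad(S-qd)\,G_\tau\ge U_\tau.
\label{exit}
\end{equation}
Both inequalities also hold if $y_\tau$ is terminal, as then $G_\tau=U_\tau=0$.

\head{Step 3: bounding $L(\pi)$.} We first show that
\begin{equation}
D_\tau\le d\,G_\tau.
\label{spanner}
\end{equation}
For each $w\in W_0$ choose a $w$-optimal yield $v_w$ at $y_\tau$. If all are zero there is nothing to prove. Otherwise choose among them a basis $v_1,\dots,v_k$ of their span with the largest absolute determinant. By Cramer's rule, every $v_w$ has coefficients in $[-1,1]$ in this basis. So (\ref{yield}) gives $V_w(y_\tau)\le\sum_iw\cdot v_i$. Summing with the weights $\lambda(y_\tau,w)$ gives $D_\tau\le\sum_iF_\tau\cdot v_i\le dG_\tau$.

The terms of $L(\pi)$ for states after time $\tau$ are non-negative by (D), so we drop them. In the remaining terms we drop the $w$-rewards collected before $\tau$, which are non-negative by (W1). Using (\ref{exit}) and (\ref{spanner}), this leaves
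\begin{align}
L(\pi)&\ge\E\Big[\sum_{t<\tau}u_t+V^\pi_{F_\tau}(y_\tau)-q\sum_{t\le\tau}D_t+Km_\tau\Big]\notag\\
&\ge\E\Big[\sum_{t<\tau}u_t+U_\tau\Big]-q\,\E\Big[\sum_{t<\tau}D_t-\kappa m_\tau/2\Big].
\label{lagr}
\end{align}
The first expectation in the last line equals $V_u(x)$, because the actions before $\tau$ are $u$-optimal.

\head{Step 4: a volume bound on $D_t$.} If $W_0$ has no non-zero vector then all $D_t$ vanish, and (\ref{lagr}) already gives $L(\pi)\ge b$. Otherwise let $C$ be the convex hull of $W_0\cup-W_0$, and measure volume in its span. Put
\[
Z_{-1}=\rho C,\qquad Z_t=Z_{t-1}+\sum_w\lambda(y_t,w)\,[-w,w],\qquad
\ell_t=\ln\frac{\vol Z_t}{\vol Z_{t-1}},\qquad\theta_t=\rho+\eta U_t.
\]
Fix $t<\tau$, and add the segments of step $t$ one at a time. Consider one with $\lambda(y_t,w)V_w(y_t)>0$, which changes a set $Z$ into $Z'$. Let $v$ be a $w$-optimal yield at $y_t$. Then $h_Z(v)\ge\rho\,w\cdot v>0$, and by (\ref{yield}) and the definition of $\tau$,
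\[
h_{Z'}(v)\le h_{Z_t}(v)\le\rho+F_t\cdot v\le\rho+G_t\le\theta_t.
\]
By (V) and the inequality $\ln r\ge1-1/r$,
\[
\ln\frac{\vol Z'}{\vol Z}\ge\frac{h_{Z'}(v)-h_Z(v)}{h_{Z'}(v)}\ge\frac{\lambda(y_t,w)V_w(y_t)}{\theta_t}.
\]
The other segments do not decrease the volume, so
\begin{equation}
D_t\le\theta_t\,\ell_t\qquad\text{for }t<\tau.
\label{dt}
\end{equation}
On the other hand $Z_t\subseteq(\rho+m_t)C$. Using $\ln r\le r-1$ with $r=(\rho+m_t)/M$, and $\rho\le M$, we get
\begin{equation}
\sum_{s\le t}\ell_s\le d\ln\frac{\rho+m_t}{\rho}\le\Lambda+\frac{d\,m_t}{M}=\Lambda+\frac{\kappa m_t}{6}.
\label{budget}
\end{equation}

\head{Step 5: taking expectations.} Put $e_t=\ell_t-\kappa\mu_t/6$ for $t<\tau$, and $e_t=0$ otherwise. Let $B_t=\Lambda-\sum_{s\le t}e_s$, which is non-negative by (\ref{budget}). Since $u\ge0$, the process $U_t$ is a supermartingale, and so is $\theta_t$. As $B_{t-1}$ is known at time $t-1$, for $t\ge1$ we have
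\[
\E[B_t\theta_t]+\E[e_t\theta_t]=\E[B_{t-1}\theta_t]\le\E[B_{t-1}\theta_{t-1}].
\]
Also $B_0\theta_0+e_0\theta_0=\Lambda\theta_0$. Summing over the finite lifetime gives $\E\sum_te_t\theta_t\le\Lambda\theta_0$. Because $\theta_t\le3$, inequality (\ref{dt}) now gives
\[
\E\sum_{t<\tau}D_t\le\E\sum_{t<\tau}\theta_t\big(e_t+\kappa\mu_t/6\big)\le\Lambda\theta_0+\kappa\,\E[m_\tau]/2.
\]
Substituting this into (\ref{lagr}) yields $L(\pi)\ge V_u(x)-q\Lambda\theta_0=b$, the required contradiction.\done

\section{Some implications for safety engineering}

The bounds say how costly an escape attempt must be made. Suppose we want a worst-case failure probability of at most $\delta_0\le1/2$, for every lifetime. By section \ref{limits}, a layer that ignores failed attempts needs $K\ge(1-\delta_0)q$, so the cost must be comparable to the expected gain. For the best layer, the inequalities $\xi/(1+\xi)\le\Delta\le14\beta$ show that
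\[
K\ge6dq\,e^{-\delta_0/(14qd)}\ \text{ is sufficient},\qquad
K\ge q\,e^{-2\delta_0/(qd)}\ \text{ is necessary}.
\]
For a good watchdog the required cost is therefore exponentially small. As an example, take $q=10^{-6}$, $d=100$ and $K=2^{-64}$. Against a blind Weasel, (U1) gives $\delta<0.0065$ for any number of attacks, while an agent that ignores failed attempts can be made to fail almost surely.

The two layers suit different situations. Selective halting never makes the intact agent misbehave, but it requires the attacker to be predictable and failed attempts to be hidden from it. The improved layer needs neither, and gives the attacker no influence over the agent's actions. Its concessions can be harmful, however, and may include ignoring the stop button. Where halting is much less costly than these outcomes, it can be better to give up on continued operation and halt at the first failed attempt, which limits the probability of an escape to $q$.

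\section{Conclusions}

The guarantees of \cite{holtman} assume that the reward function is preserved. We have shown how far they extend to universes where it is overwritten arbitrarily often and restored by an imperfect watchdog. For rational successors with bounded, non-negative rewards on $d$ sensors, the optimal worst-case failure probability is $qd\ln(q/K)$ to first order, in the regime of (S). Against a blind attacker, requiring the intact agent to follow the corrigible policy with certainty multiplies this by $1/\ln2$.

Some issues remain open. The upper bounds contain $\ln(d/\kappa)$ where the lower bounds contain $\ln(1/\kappa)$, so they do not match when $\kappa$ is fixed and $d$ grows. We have not found the exact failure probability when it is far from zero. Both layers are computed over the full tree of histories, and we make no claim about efficiency. Finally, deterrence depends on successors that respond to incentives. An attack that damages the planning machinery as well as the reward function falls outside these results.

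\end{document}
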